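\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{prooft}{Proof of Theorem}
\newtheorem{proofl}{Proof of Lemma}
\newtheorem{proofc}{Proof of Corollary}

\begin{document}

\title{A Short Proof of the Fineness Bound for\\
Linear Regions of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Esaki, Nakahara and Matsushima: a neural network with any piecewise linear activation function can make its largest linear region exponentially small in the depth. The proof rests on two observations. The first is that a function with values in $[0,1]$ and slopes $\pm P$ cannot be linear on an interval longer than $1/P$. Since slopes multiply from layer to layer, there is no need to follow the linear regions through the network. The second is that one unit can cancel one corner, whatever the activation function is. This makes a reduction to ReLU networks unnecessary. Furthermore, the proof needs only half as many units as the original theorem assumes.
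\end{abstract}

\section{Introduction}
Deep neural networks predict well in many tasks, and they often improve when layers are added. One way to explain this is to study their expressivity, that is, the functions they can compute, leaving aside whether learning finds those functions.

When the activation function is piecewise linear, the expressivity can be measured through linear regions. Some studies bound the number of these regions, e.g., \cite{Montufar,Serra,Goujon}, and others estimate the volume of their boundaries \cite{Hanin}. Neither quantity rules out one large region. For this reason, Esaki, Nakahara and Matsushima \cite{Esaki} introduced the \emph{fineness} $I(\bm{F})$, the relative volume of the largest linear region of $\bm{F}$. Their main theorem \cite[Theorem 1]{Esaki} concerns a network $\bm{F}_{\bm{\theta}}:[0,1]^{n_0}\to\mathbb{R}^{n_L}$ with any piecewise linear activation function and hidden widths $n_1,\dots,n_{L-1}\geq 2n_0$. It states that some parameter $\bm{\theta}$ satisfies
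\begin{align}
I(\bm{F}_{\bm{\theta}})\leq\prod_{l=1}^{L-1}\left\lfloor\frac{n_l}{2n_0}\right\rfloor^{-n_0}. \label{eqold}
\end{align}

Their proof follows the linear regions from layer to layer. It defines a partial order on piecewise linear functions and proves two lemmas about it, one of them by a change of variables. It applies these lemmas inductively to the ReLU network of Mont\'ufar et al.\ \cite{Montufar}. Finally, it changes the activation function by a result of Yarotsky \cite[Proposition 1]{Yarotsky}, which doubles the widths.

The shortest alternative that we can assemble from the literature replaces the two lemmas by a composition rule: zigzags with $p$ and $q$ equal pieces compose to the zigzag with $pq$ equal pieces \cite{Telgarsky,Goujon}. That route still has to write the zigzag with ReLU units, locate the pieces of the composite, and convert the network.

In this paper, we bound the regions without locating them, and we never pass through ReLU units. For the bound, the only facts needed about the composite are its range and the absolute value of its slope. The proof has one short lemma and relies on no cited result.

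The ingredients have earlier sources. The function we construct, a composite of zigzags in each coordinate, is the one in \cite{Montufar,Esaki}. Restricting a unit to a neighborhood of one corner is Yarotsky's idea \cite{Yarotsky}, and cancelling corners one by one is the usual way to expand a linear spline \cite{deBoor}. Comparing slope with range is standard for interval maps of constant slope, e.g., \cite{Misiurewicz}. For neural networks, Chatziafratis et al.\ \cite{Chatziafratis} use the reverse comparison, in which a bound on the slope keeps oscillations from being short. What we add is their combination, with the following results.
\begin{enumerate}
\item We prove (\ref{eqold}) without a partial order, a composition rule for regions, or a conversion between networks.
\item We replace $2n_0$ by $n_0$ in both the hypothesis and the bound. In \cite[Lemma 4]{Esaki}, this form is obtained only for the ReLU function.
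\end{enumerate}

\section{Definitions and Theoretical Results}
\subsection{Deep Neural Networks}
We use the setting of \cite{Esaki}, in which a \emph{linear} function may have a constant term. A neural network with $L$ layers is
\begin{align}
\bm{F}_{\bm{\theta}}=\bm{f}^{(L)}\circ\bm{g}^{(L-1)}\circ\bm{f}^{(L-1)}\circ\cdots\circ\bm{g}^{(1)}\circ\bm{f}^{(1)}. \nonumber
\end{align}
Here $\bm{f}^{(l)}:\mathbb{R}^{n_{l-1}}\to\mathbb{R}^{n_l}$ is an arbitrary linear function, $\bm{\theta}$ lists the coefficients of all the $\bm{f}^{(l)}$, and $\bm{g}^{(l)}$ applies the activation function $g:\mathbb{R}\to\mathbb{R}$ to every coordinate. The $n_l$ coordinates of $\bm{g}^{(l)}\circ\bm{f}^{(l)}$ are the units of the $l$-th layer, and the input is the $0$-th layer.

A \emph{corner} of a continuous piecewise linear function of one variable is a point where the left and right slopes differ. By a \emph{piecewise linear activation function} we mean a continuous $g$ with finitely many linear pieces and at least one corner. This is the class treated in \cite{Esaki}, where $g$ is non-linear by definition and continuity is assumed in Lemma 1. Functions with jumps are considered in Section \ref{secother}.

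\subsection{The Fineness of Linear Regions}
A \emph{box} is a product of $n_0$ intervals, which we call its sides.
\begin{defi}[\cite{Esaki}]\label{defifine}
Let $\bm{F}:[0,1]^{n_0}\to\mathbb{R}^{n_L}$ be piecewise linear. A \emph{linear region} of $\bm{F}$ is a box $U\subset[0,1]^{n_0}$ such that $\bm{F}$ is linear on $U$ and on no strictly larger subset of $[0,1]^{n_0}$. The \emph{fineness} $I(\bm{F})$ is the largest volume of a linear region.
\end{defi}

Our network is built from the following functions.
\begin{defi}[\cite{Montufar}]
For an integer $p\geq1$, the \emph{zigzag} $h_p:[0,1]\to[0,1]$ takes the values $0,1,0,1,\dots$ at the points $0,\frac1p,\frac2p,\dots,1$ and is linear between consecutive points. Its slopes are $\pm p$.
\end{defi}
\begin{ex}
On $[0,1]$ we have
\begin{align}
h_3(t)=-1+|3t|-|3t-1|+|3t-2|. \nonumber
\end{align}
Thus three units with $g(t)=|t|$ are enough for $h_3$.
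\end{ex}

\subsection{The Relation Between the Depth and the Fineness}
\begin{theo}\label{theo}
Let $\bm{F}_{\bm{\theta}}:[0,1]^{n_0}\to\mathbb{R}^{n_L}$ be a neural network with $L$ layers, any piecewise linear activation function, and hidden widths $n_1,\dots,n_{L-1}\geq n_0$. Put $p_l:=\lfloor n_l/n_0\rfloor$ and $P:=p_1\cdots p_{L-1}$. There is a $\bm{\theta}$ such that every box on which $\bm{F}_{\bm{\theta}}$ is linear has sides of length at most $1/P$, and
\begin{align}
I(\bm{F}_{\bm{\theta}})=P^{-n_0}=\prod_{l=1}^{L-1}\left\lfloor\frac{n_l}{n_0}\right\rfloor^{-n_0}. \label{eqnew}
\end{align}
\end{theo}

Since $\lfloor n_l/n_0\rfloor\geq2\lfloor n_l/(2n_0)\rfloor$, Theorem \ref{theo} implies (\ref{eqold}) and improves it by a factor of at least $2^{n_0(L-1)}$. If all hidden widths equal $n\geq 2n_0$, the value is $\lfloor n/n_0\rfloor^{-n_0(L-1)}$, which decreases exponentially in $L$ and polynomially in $n$.

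The activation function enters only through the following lemma.
\begin{lem}\label{lem}
For every piecewise linear activation function $g$ and every integer $p\geq1$, there are real numbers $c,c_k,w_k,b_k$ such that
\begin{align}
h_p(t)=c+\sum_{k=0}^{p-1}c_k\,g(w_kt+b_k)\quad(0\leq t\leq1). \label{eqlem}
\end{align}
\end{lem}

\begin{prooft}
We construct the network in Step 1 and compare slope with range in Step 2.

\textbf{\underline{Step 1}.} Let $u_0(t):=t$ and $u_l:=h_{p_l}\circ u_{l-1}$. We choose the parameters so that each $u_l(x_j)$, $j=1,\dots,n_0$, is a linear function of the output of the $l$-th layer. This holds for $l=0$. If it holds for $l-1$, take (\ref{eqlem}) with $p=p_l$ and let the $l$-th layer compute the $n_0p_l\leq n_l$ values
\begin{align}
g\bigl(w_ku_{l-1}(x_j)+b_k\bigr)\quad(1\leq j\leq n_0,\ 0\leq k<p_l). \nonumber
\end{align}
Any remaining units get zero weights. By (\ref{eqlem}), $u_l(x_j)$ is a linear function of these values. Hence, with $u:=u_{L-1}$, we can make every coordinate of $\bm{F}_{\bm{\theta}}(\bm{x})$ equal to
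\begin{align}
u(x_1)+\cdots+u(x_{n_0}). \label{eqout}
\end{align}

\textbf{\underline{Step 2}.} The function $u$ is piecewise linear with values in $[0,1]$. Its slopes are $\pm P$, because slopes multiply under composition. Suppose that $\bm{F}_{\bm{\theta}}$ is linear on a box. Varying one coordinate in (\ref{eqout}) shows that $u$ is linear on each side. Along a side of length $s$, it therefore changes by $Ps$, so $s\leq1/P$. Thus the volume of the box is at most $P^{-n_0}$.

This volume is attained. Since $h_p(t)=pt$ on $[0,1/p]$, we have $u(t)=Pt$ for $t\leq1/P$, while $u(t)\leq1<Pt$ for $t>1/P$. So (\ref{eqout}) equals $P\sum_jx_j$ exactly on $[0,1/P]^{n_0}$, and this cube is a linear region.
\qed
\end{prooft}

It remains to prove Lemma \ref{lem}.
\begin{proofl}
Let $a$ be a corner of $g$. Take $\delta\neq0$ so small that $g$ has no other corner within distance $|\delta|$ of $a$, and define on $[0,1]$
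\begin{align}
\gamma_k(t):=g\bigl(a+\delta(t-k/p)\bigr)\quad(k=0,\dots,p-1). \nonumber
\end{align}
Then $\gamma_0$ is linear. At least one of the two slopes of $g$ at $a$ is non-zero, so we can choose the sign of $\delta$ to make $\gamma_0$ non-constant.

For $k\geq1$, the function $\gamma_k$ has exactly one corner, at $k/p$. These points are all the corners of $h_p$. Choose $c_k$ so that $c_k\gamma_k$ and $h_p$ have the same change of slope at $k/p$. Then $h_p-\sum_{k\geq1}c_k\gamma_k$ has no corner. It is therefore linear, and so it has the form $c+c_0\gamma_0$.
\qed
\end{proofl}

This completes the proof of Theorem \ref{theo}, and hence of (\ref{eqold}).

\subsection{Other Regions and Other Activation Functions}
\label{secother}
The two corollaries below are not needed for Theorem \ref{theo}. They show that the argument also works under wider definitions.

\subsubsection{Regions Which Are Not Boxes}
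Several inequivalent definitions of a linear region are in use \cite{Stargalla}. Changing the output weights gives the same upper bound for all of them.
\begin{coro}
Under the hypotheses of Theorem \ref{theo}, there is a $\bm{\theta}$ such that every measurable set on which $\bm{F}_{\bm{\theta}}$ is linear has volume at most $P^{-n_0}$.
\end{coro}
\begin{proofc}
Replace (\ref{eqout}) by $\sum_j\lambda_ju(x_j)$, where the $\lambda_j$ are linearly independent over $\mathbb{Q}$. Each piece of $h_p$ has the form $\pm pt+m$ with $m\in\mathbb{Z}$, so each piece of $u$ has the form $\pm Pt+m$ with $m\in\mathbb{Z}$. Thus the output at any point is given by one of finitely many formulas
\begin{align}
\sum_{j=1}^{n_0}\lambda_j(s_jPx_j+m_j)\quad(s_j=\pm1,\ m_j\in\mathbb{Z}). \nonumber
\end{align}
A formula is used only where $0\leq s_jPx_j+m_j\leq1$ for all $j$, which is a cube of side $1/P$. Different formulas are different linear functions, since the gradient determines the $s_j$ and the constant term determines the $m_j$. Two different linear functions agree only on a null set. Hence the set where the output agrees with a given linear function lies in one such cube, up to a null set.
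\qed
\end{proofc}

\subsubsection{Activation Functions With Jumps}
Continuity cannot simply be omitted. If $g$ is the unit step function and $n_0=1$, the first layer is constant on each of at most $n_1+1$ intervals covering $[0,1]$. The same is then true of the network, at any depth. However, one non-constant piece restores the bound in (\ref{eqold}).
\begin{coro}
Let $g$ have finitely many linear pieces, at least one of them non-constant, and let $g(a-)\neq g(a+)$ at some point $a$. If $n_1,\dots,n_{L-1}\geq2n_0$, there is a $\bm{\theta}$ such that the volume of every box on which $\bm{F}_{\bm{\theta}}$ is linear is at most the right side of (\ref{eqold}).
\end{coro}
\begin{proofc}
For small $\delta>0$, the function $2g(a+\delta t)-g(a+2\delta t)$ equals $g(a-)$ on $[-1,0)$ and $g(a+)$ on $(0,1]$. So two units give a step, and one unit restricted to a non-constant piece gives a linear term. Hence $2p-1$ units compute $pt-\lfloor pt\rfloor$ at all $t\in[0,1]$ with $pt\notin\mathbb{Z}$. Use these units in Step 1, now with $p_l:=\lfloor n_l/(2n_0)\rfloor$. Apart from finitely many points, the resulting $u$ has slope $\prod_lp_l$ and values in $[0,1]$. The first paragraph of Step 2 gives the claim.
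\qed
\end{proofc}

\section{Calculation for Two Networks}
We evaluate the bounds exactly for the two ReLU networks in the experiments of \cite{Esaki}. Both have one input, one output and 20 hidden units. Network 1 has five hidden layers of width 4, and Network 2 has one hidden layer of width 20. As in those experiments, we measure the longest interval on which the network is linear.

A well-known count, e.g., \cite{Serra}, gives a lower limit for its length. On an interval where all units of the $(l-1)$-th layer are linear, each ReLU unit of the $l$-th layer has at most one corner. So the network has at most $\prod_{l=1}^{L-1}(n_l+1)$ pieces, and one of them has length at least $\prod_{l=1}^{L-1}(n_l+1)^{-1}$.

\begin{table}[ht]
\caption{Bounds on the smallest possible length of the longest linear piece.}
\label{tab}
\centering
\begin{tabular}{|l|cc|}\hline
&Network 1&Network 2\\\hline
Upper bound (\ref{eqold})&$1/32$&$1/10$\\
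Upper bound (\ref{eqnew})&$1/1024$&$1/20$\\
Lower limit&$1/3125$&$1/21$\\\hline
\end{tabular}
\end{table}

Table \ref{tab} shows that Network 1 reaches a length more than 48 times smaller than any choice of parameters allows for Network 2. The simulated value $0.00004$ reported in \cite{Esaki} for Network 1 is below the lower limit $1/3125=0.00032$. It therefore cannot be exact, and we do not use it for comparison.

\section{Conclusion}
In this paper, we proved the theorem of Esaki, Nakahara and Matsushima by comparing slope with range. With $p$ units per coordinate, a layer can multiply the absolute value of the slope by $p$ and keep the range in $[0,1]$, so every linear piece of the composite is short. The argument treats all continuous piecewise linear activation functions with a corner directly, and it gives them the bound that \cite{Esaki} obtained for the ReLU function.

\begin{thebibliography}{11}
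\bibitem{Montufar} G. Mont\'ufar, R. Pascanu, K. Cho, and Y. Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Proc. NIPS}, 2014, arXiv:1402.1869.
\bibitem{Serra} T. Serra, C. Tjandraatmadja, and S. Ramalingam, ``Bounding and counting linear regions of deep neural networks,'' in \emph{Proc. ICML}, 2018, arXiv:1711.02114.
\bibitem{Goujon} A. Goujon, A. Etemadi, and M. Unser, ``On the number of regions of piecewise linear neural networks,'' arXiv:2206.08615, 2022.
\bibitem{Hanin} B. Hanin and D. Rolnick, ``Complexity of linear regions in deep networks,'' in \emph{Proc. ICML}, 2019, pp. 2596--2604.
\bibitem{Esaki} Y. Esaki, Y. Nakahara, and T. Matsushima, ``Theoretical analysis of the advantage of deepening neural networks,'' arXiv:2009.11479, 2020.
\bibitem{Yarotsky} D. Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol. 94, pp. 103--114, 2017.
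\bibitem{Telgarsky} M. Telgarsky, ``Representation benefits of deep feedforward networks,'' arXiv:1509.08101, 2015.
\bibitem{deBoor} C. de Boor, \emph{A Practical Guide to Splines}. Springer, 1978.
\bibitem{Misiurewicz} M. Misiurewicz and W. Szlenk, ``Entropy of piecewise monotone mappings,'' \emph{Studia Mathematica}, vol. 67, pp. 45--63, 1980.
\bibitem{Chatziafratis} V. Chatziafratis, S. G. Nagarajan, and I. Panageas, ``Better depth-width trade-offs for neural networks through the lens of dynamical systems,'' in \emph{Proc. ICML}, 2020, arXiv:2003.00777.
\bibitem{Stargalla} M. Stargalla, C. Hertrich, and D. Reichman, ``The computational complexity of counting linear regions in ReLU neural networks,'' arXiv:2505.16716, 2025.
\end{thebibliography}

\end{document}
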